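# Causal Orientation from Unknown Soft Interventions: Limits of Testing a Few Distributions at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn causal graphs with latent variables from soft interventions with unknown targets, such as Ψ-FCI, test the distributions one or two at a time. In this paper, we ask how many must be tested together to find every causal direction that the data determine under c-faithfulness. In the worst case, the answer is all of them. For every even $m\ge4$, we construct two tuples of $m$ strictly positive distributions over six variables with eight values each. In every c-faithful model of the first tuple $X$ causes $Y$, and in every c-faithful model of the second $Y$ causes $X$. Yet, once any one distribution is left out, the two tuples have the same independences and invariances and admit the same causal graphs. With at most 128 values per variable, a lower bound linear in $m$ holds for a direction that withstands perturbations of constant size. Deciding whether a direction is determined is coNP-hard, even for six variables with eight values. By contrast, pairs account for all polynomial equality constraints on strictly positive discrete distributions.

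## 1 Introduction

Data rarely single out one causal graph, so a discovery algorithm is judged by how much it recovers of what the data do determine. The usual standard is completeness with respect to an equivalence class. FCI meets this standard for the class defined by conditional independences [23].

Jaber, Kocaoglu, Shanmugam and Bareinboim [13] extended this theory to tuples of distributions produced by soft interventions with unknown targets. Their model has two distinctive features. A variable may have many mechanisms, each of which can recur in several distributions. Also, every *pair* of distributions is searched for invariances. Their algorithm, Ψ-FCI, is complete for the resulting Ψ-Markov equivalence class. Later methods also rely on pairwise comparisons [17, 24].

A tuple may nonetheless determine more than its class does. For concreteness, suppose that $A\perp\!\!\!\perp Y\mid X$, that $X$ and $Y$ are dependent, and that a fourth variable $Z$ is unaffected by an intervention. Before the intervention, $X=1$ occurs, but only when $Z=1$. After it, $X$ is constant and $A=1$ occurs, but only when $Z=0$. Then $A$ and $X$ must share a source of randomness that does not pass through $X$. The independence forbids $Y$ from doing the same, so $X$ causes $Y$.

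This argument uses an inequality constraint, and such constraints are known to separate graphs with the same independences [16, 11, 9, 1]. It still involves only two distributions. One might therefore hope to perfect Ψ-FCI with better tests on pairs, or perhaps on triples. We show that this is impossible, even with the strongest tests. Our contributions are the following.

1. We construct tuples over six discrete variables in which the direction of an edge is determined by all $m$ distributions but not by testing groups of $m-1$ (Theorem 1). A linear bound holds when the direction must withstand constant perturbations (Theorem 2).
2. For algorithms that may compute any statistic that ignores the names of values, we show that the worst-case group size is linear in the sum of the domain sizes (Theorem 3).
3. We prove that exact orientation is coNP-hard for a fixed number of variables and values (Theorem 4). Ψ-FCI performs $O(m^2)$ tests on such inputs.

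These results are consistent with the completeness theorem of [13], which concerns the Ψ-Markov class. Proofs are in Appendices A and B. Appendix C discusses earlier work and the techniques we borrow.

## 2 Preliminaries

**Causal Graphs:** A causal graph $\mathcal D$ is a DAG over observed nodes $\mathbf V$ and latent nodes. Observed domains are finite, and latent domains are unrestricted. Latent nodes are roots, which loses no generality [7]. Every node is its own ancestor. We call $X$ an *unconfounded cause* of $Y$ if $X$ is an ancestor of $Y$ and every collider-free path between them is directed from $X$ to $Y$. In that case $P(y\mid do(x))=P(y\mid x)$.

**Soft Interventions:** As in [13], a tuple of targets $\mathcal I$ gives each observed variable a mechanism identifier in each of $m$ *environments*. Let $\mathbf K_{ij}$ be the set of variables whose identifiers differ in environments $i$ and $j$. A model for $\langle\mathcal D,\mathcal I\rangle$ has one law for each latent node and one kernel $p(v\mid pa)$ for each observed node and identifier. Different identifiers carry different kernels. The pair *generates* $\mathbf P=\langle P_1,\dots,P_m\rangle$ if some model has observed distribution $P_i$ in each environment $i$. Only equality of identifiers matters, so any one environment can be regarded as observational. For a set $S$ of environments, $\mathbf P_S$ and $\mathcal I_S$ denote the restrictions to $S$.

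**Explanations:** Let $F_{ij}$ be an added root with children $\mathbf K_{ij}$. By [13, Prop. 1 and Thm. 4], a generated tuple satisfies:

- the *independence* $\mathbf Y\perp\!\!\!\perp\mathbf Y'\mid\mathbf W$ in each $P_i$, if $\mathbf W$ d-separates $\mathbf Y$ from $\mathbf Y'$;
- the *invariance* $P_i(\mathbf y\mid\mathbf w)=P_j(\mathbf y\mid\mathbf w)$, if $\mathbf W$ d-separates $\mathbf Y$ from $F_{ij}$.

The tuple is *c-faithful* if both converses hold. It suffices to check them for singletons $\mathbf Y,\mathbf Y'$. A pair *explains* $\mathbf P$ if it generates $\mathbf P$ c-faithfully. Thus the explanations are the hypotheses allowed by the data and the assumptions of Ψ-FCI.

## 3 Orientation from Groups of Distributions

We first specify what an algorithm may learn from a group of distributions.

**Definition 1 (Profile and Order).** *The profile of a tuple consists of its independences, its invariances, and the set of all causal graphs that explain it for some targets. An algorithm has order $k$ if its output depends only on the profiles of the subtuples $\mathbf P_S$ with $|S|\le k$.*

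In words, the algorithm receives a perfect solution to the discovery problem for every $k$ distributions, latent structure included, and may combine these solutions in any way. Ψ-FCI has order two.

**Example 1.** Let $\mathbf V=\{A,X,Y,B,C,Z\}$, and call $C$ and $Z$ the *witnesses*. Define two graphs:

| Graph | Edges among observed nodes | Latent nodes |
|---|---|---|
| $\mathcal D_0$ | $A\leftarrow X\to Y\to B$ | $L_{AX},\ L_Y,\ L_B$ |
| $\mathcal D_1$ | $A\leftarrow X\leftarrow Y\to B$ | $L_A,\ L_X,\ L_{YB}$ |

Each latent node is a parent of the nodes in its subscript and of both witnesses. Suppose $\{A,X,Y,B\}\subseteq\mathbf K_{ij}$ for all $i\ne j$. Then the following hold in both graphs.

- **(S1)** $\mathbf W$ separates two observed nodes iff both lie on the path $A-X-Y-B$, $\mathbf W$ contains a node strictly between them, and $\mathbf W$ contains no witness.
- **(S2)** $\mathbf W$ separates $V$ from $F_{ij}$ iff $(\{V\}\cup\mathbf W)\cap\mathbf K_{ij}=\emptyset$.

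Hence the two pairs are Ψ-Markov equivalent, and Ψ-FCI returns $X\circ\!\!-\!\!\circ Y$.

**Definition 2 (Twins).** *Tuples $\mathbf P^0,\mathbf P^1$ of strictly positive distributions are $k$-twins if, for some $\mathcal I$:*

1. *$\langle\mathcal D_\theta,\mathcal I\rangle$ explains $\mathbf P^\theta$ for $\theta=0,1$;*
2. *$X$ is an unconfounded cause of $Y$ in every explanation of $\mathbf P^0$, and $Y$ is an unconfounded cause of $X$ in every explanation of $\mathbf P^1$;*
3. *whenever $|S|\le k$, the subtuples $\mathbf P^0_S$ and $\mathbf P^1_S$ have the same profile, and each is explained by both $\langle\mathcal D_0,\mathcal I_S\rangle$ and $\langle\mathcal D_1,\mathcal I_S\rangle$.*

Condition 2 ranges over all graphs and all targets, so each twin determines both the direction and the causal effect. By condition 3, an algorithm of order $k$ gives the same output on both twins. Moreover, the wrong pair passes every valid test, equality or inequality, that involves at most $k$ distributions.

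**Theorem 1 (All Distributions Are Needed).** *For every even $m\ge4$, there are $(m-1)$-twins of length $m$ over six variables with eight values each.*

The bound is exact, since an algorithm of order $m$ is told every graph that explains the tuple. The proof uses noise of order $1/m$. The next result shows that vanishing noise is not the source of the difficulty.

**Theorem 2 (Robust Lower Bound).** *For all large $n$ and $m=80n+2$, there are $\lfloor m/10^6\rfloor$-twins of length $m$ over six variables with at most 128 values each, with the following property. Condition 2 still holds if $\mathbf P^\theta$ is replaced by any tuple that has the same independences and invariances and is within total variation distance $1/640$ of it in each environment.*

An algorithm might also use numerical statistics, such as entropies or divergences. A *renaming* permutes the values of each variable, in the same way in all environments. It preserves these statistics, and it preserves explanations. Let $d$ be the sum of the observed domain sizes.

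**Theorem 3 (Statistics That Ignore Names).**

*(a) For every even $m\ge4$, there are $(m-1)$-twins of length $m$ over six variables, with $d=8m+40$, such that $\mathbf P^1_S$ is a renaming of $\mathbf P^0_S$ whenever $|S|<m$.*

*(b) Let $\mathbf P,\mathbf Q$ be tuples of the same length on the same domains, with $d\ge2$. If $\mathbf Q_S$ is a renaming of $\mathbf P_S$ whenever $|S|\le2d$, then $\mathbf Q$ is a renaming of $\mathbf P$.*

So an algorithm that sees each group in full, up to renaming, needs groups of size $\Theta(d)$ in the worst case.

### 3.1 When Two Distributions Suffice

Suppose that $\mathbf P$ is strictly positive and that $\langle\mathcal D,\mathcal I_S\rangle$ generates $\mathbf P_S$ whenever $|S|\le2$. If $\mathcal D$ has no latent nodes, the kernels must be the conditionals $P_i(v\mid pa)$, so $\langle\mathcal D,\mathcal I\rangle$ generates all of $\mathbf P$. With latent nodes, the same hypothesis still accounts for every equality.

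**Proposition 1.** *Let $\mathbf P$ be strictly positive, and let $\langle\mathcal D,\mathcal I_S\rangle$ generate $\mathbf P_S$ whenever $|S|\le2$. Then $\mathbf P$ satisfies every polynomial equation that holds for all tuples generated by $\langle\mathcal D,\mathcal I\rangle$.*

The need for larger groups therefore comes entirely from inequalities.

## 4 Construction: Orientation and Indistinguishability

Fix a model. Write each node as a function of its parents, its identifier and an independent noise variable. Using the same noise in all environments places their values on one probability space. Let $V^{(i)}$ be the value of $V$ in environment $i$.

**Lemma 1.** *In any explanation of $\mathbf P$:*

*(a) If $P_i(V)=P_j(V)$, then no ancestor of $V$ lies in $\mathbf K_{ij}$, and so $V^{(i)}=V^{(j)}$.*

*(b) Suppose $A\perp\!\!\!\perp Y\mid X$ and $X\not\perp\!\!\!\perp Y$. Then $X$ is an unconfounded cause of $Y$, or $A^{(j)}\perp\!\!\!\perp X^{(i)}\mid X^{(j)}$ for all $i,j$.*

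By part (a), a witness can carry information from one environment to another. The next definition describes how two witnesses relay it through many environments. Let $\Gamma=\mathbb F_2^2$, and let $\tau$ be translation by $(1,1)$.

**Definition 3 (Link System).** *A link system is a bipartite graph with two distinguished right vertices $s\ne t$. Its edges are called links. Left vertices take values in a finite set $\Sigma$, and right vertices in $\Gamma$. Each link $e=(c,v)$ has a nonempty relation $R_e\subseteq\Sigma\times\Gamma$. An assignment $a$ violates $e$ if $(a_c,a_v)\notin R_e$.*

- *A coupling is a random assignment such that $(a_c,a_v)$ is uniform on $R_e$ for every link $e=(c,v)$, and $a_s$ and $a_t$ are each uniform.*
- *The system is $\lambda$-rigid if the links have nonnegative weights with sum $\lambda$ such that every assignment with $a_s\ne a_t$ violates links of total weight at least one.*

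**Environments.** There is one environment for each link, and two more named $s$ and $t$. In environment $(c,v)$, the witnesses $C$ and $Z$ have identifiers $c$ and $v$. In environments $s$ and $t$, $Z$ has identifier $s$ and $t$ respectively, and $C$ has a fresh identifier in each. The variables $A,X,Y,B$ have a fresh identifier in every environment. This defines $\mathcal I$.

**Distributions.** Each distribution is a product of three independent layers. The value of a variable lists its components in these layers.

*Signal layer.* Denote the component of $V$ by $\bar V$. Fix $c_0\in\Sigma$, let $z_1,z_2,\xi_1,\xi_2$ be independent fair bits, and put $z=(z_1,z_2)$. With arithmetic modulo two, set:

| Environment | $(\bar C,\bar Z)$ | $\bar A$ | $\bar X$ | $\bar Y$ | $\bar B$ |
|---|---|---|---|---|---|
| link $e$ | uniform on $R_e$ | $0$ | $0$ | $0$ | $0$ |
| $s$ | $(c_0,z)$ | $0$ | $z_1\xi_1$ | $z_2\xi_2$ | $0$ |
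| $t$ | $(c_0,z)$ | $(z_1+1+\theta)\xi_1$ | $0$ | $0$ | $(z_2+\theta)\xi_2$ |

Each of the six components is then independently replaced by a uniform value with probability $\varepsilon$.

*Chain layer.* The variables $A,X,Y,B$ each carry a fair bit. These bits form a Markov chain in that order, with flip probability $1/4$.

*Tag layer.* Every variable carries one more bit, generated by a network with independent latent bits $u_A,u_X,u_Y,u_B$. Each $u_V$ is a parent of $V$, $C$ and $Z$, and there are no other edges. The network has targets $\mathcal I$ and strictly positive tables, which do not depend on $\theta$.

Call the resulting tuple $\mathbf P^{\theta,\varepsilon}$. The signal layer determines the direction, and the other two layers provide c-faithfulness. The variable $C$ has $2|\Sigma|$ values, and every other variable has eight.

**Lemma 2 (Existence).** *Rational tag tables can be chosen in polynomial time so that the following hold for $0<\varepsilon<1$.*

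*(a) If some coupling has $a_s=a_t$, then $\langle\mathcal D_\theta,\mathcal I\rangle$ explains $\mathbf P^{\theta,\varepsilon}$ for $\theta=0,1$.*

*(b) If some coupling has $a_s$ independent of $a_t$, then $\langle\mathcal D_1,\mathcal I\rangle$ explains $\mathbf P^{0,\varepsilon}$.*

**Lemma 3 (Orientation).** *Let the system be $\lambda$-rigid, and put $\delta=1/(16(\lambda+4))$. Let $\mathbf Q$ have exactly the independences and invariances given by (S1) and (S2), and lie within total variation distance $\delta$ of $\mathbf P^{\theta,0}$ in each environment. If $\theta=0$, then $X$ is an unconfounded cause of $Y$ in every explanation of $\mathbf Q$. If $\theta=1$, then $Y$ is an unconfounded cause of $X$ in every explanation.*

**Definition 4 (Twist).** *A twist on a set $S$ of environments gives each vertex $v$ a permutation $\sigma_v$ of its values, such that:*

- *$\sigma_c\times\sigma_v$ maps $R_e$ onto itself for each link $e=(c,v)\in S$;*
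- *$\sigma_s$ is the identity if $s\in S$, and $\sigma_t=\tau$ if $t\in S$.*

**Lemma 4 (Indistinguishability).** *Suppose that some coupling has $a_s=a_t$, that $0<\varepsilon<1$, and that $S$ has a twist. Then $\mathbf P^{0,\varepsilon}$ and $\mathbf P^{1,\varepsilon}$ satisfy condition 3 of Definition 2 on $S$.*

**Example 2.** Take the path $s-c-t$, with $\Sigma=\Gamma$ and equality on both links. The two links force $a_s=a_t$. For $\theta=0$ and $\varepsilon=0$, the events $\bar X^{(s)}=1$ and $\bar A^{(t)}=1$ are then disjoint, which rules out the independence in Lemma 1(b). If either link is omitted, we can translate the values on one side of the gap. This exchanges the cases $\theta=0$ and $\theta=1$.

### 4.1 Hardness of Exact Orientation

An algorithm can avoid the preceding bounds by processing all the probability tables together. It then faces a computational obstacle.

**Theorem 4 (Hardness).** *The following problem is coNP-hard. The input is a tuple of strictly positive rational probability tables over six variables with eight values each, promised to have an explanation. The question is whether $X$ is an ancestor of $Y$ in every explanation.*

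Both this theorem and Theorem 1 depend on the mechanism identifiers of [13]. In the controlled setting of [14], each variable has at most two mechanisms, so six variables yield at most 64 different distributions.

## 5 Conclusion

We studied how much a tuple of distributions determines under the assumptions of Ψ-FCI. For strictly positive discrete data, pairs account for all polynomial equalities. With latent variables, however, no fixed group size finds every determined direction, and no polynomial-time algorithm does so unless P = NP. Our examples are worst-case constructions. How often such directions arise in practice remains open.

## Broader Impact

This work is theoretical. It shows that a causal hypothesis can fit every small group of datasets and still be refuted by the whole collection. The orientations rely on c-faithfulness and on the absence of selection bias, and both assumptions need justification in any application.

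## References

[1] M. M. Ansanelli, E. Wolfe, R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

[2] L. Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra*, 14, 1986.

[3] A. Balke, J. Pearl. Probabilistic evaluation of counterfactual queries. *AAAI*, 1994.

[4] S. L. Braunstein, C. M. Caves. Wringing out better Bell inequalities. *Annals of Physics*, 202, 1990.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[6] G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1, 1997.

[7] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

[8] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

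[9] R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.

[10] R. J. Evans, T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.

[11] N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, R. W. Spekkens. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*, 2021.

[12] T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14, 2012.

[13] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. *NeurIPS*, 2020. Full version: Technical Report R-67.

[14] M. Kocaoglu, A. Jaber, K. Shanmugam, E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

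[16] J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

[17] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

[18] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 1991.

[19] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

[21] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7, 1962.

[22] C. J. Wood, R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations. *New Journal of Physics*, 17, 2015.

[23] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

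[24] Z. Zhou, M. Q. Elahi, M. Kocaoglu. Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037, 2025.

[25] Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

## A Proofs of Section 3

*Proof of (S1) and (S2).* A witness shares a latent parent with every other observed node, so it cannot be separated from any of them. Conditioning on a witness connects any two path nodes through their latent parents. If $\mathbf W$ contains no witness, every path through a witness is blocked, because witnesses are sinks. Each remaining path between two of $A,X,Y,B$ has no collider, and its observed interior nodes are exactly the path nodes between them. This gives (S1).

For (S2), a node $V\in\mathbf K_{ij}$ is adjacent to $F_{ij}$. Any other $V$ is a witness. If $V'\in\mathbf W\cap\mathbf K_{ij}$, then $F_{ij}\to V'\leftarrow L\to V$ is open for a latent parent $L$ of $V'$. If there is no such $V'$, then $\{V\}\cup\mathbf W$ consists of witnesses outside $\mathbf K_{ij}$. It contains no descendant of $F_{ij}$, so the separation holds. □

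Theorems 1, 2 and 3(a) use the following consequence of Lemmas 2–4, which are proved in Appendix B.

**Lemma 5.** *Suppose a link system is $\lambda$-rigid, has a coupling with $a_s=a_t$, and has a twist on every set of at most $k$ environments. Put $\varepsilon=1/(200(\lambda+4))$. Then $\mathbf P^{0,\varepsilon}$ and $\mathbf P^{1,\varepsilon}$ are $k$-twins. Condition 2 survives perturbations of total variation $1/(32(\lambda+4))$ per environment that preserve the independences and invariances.*

*Proof.* Lemmas 2 and 4 give conditions 1 and 3. In each environment, $\mathbf P^{\theta,\varepsilon}$ is within $6\varepsilon\le\delta/2$ of $\mathbf P^{\theta,0}$. Lemma 3 therefore gives condition 2, with $\delta/2$ to spare. □

*Proof of Theorem 1.* Take a path from $s$ to $t$ with $m-2$ links. Let $\Sigma=\Gamma$, and let every relation be equality. Giving all vertices the same uniform value is a coupling. Unit weights make the system $(m-2)$-rigid.

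Let $S$ omit an environment. If it omits a link, use the identity on the side of $s$ and $\tau$ on the side of $t$. If it omits $s$, use $\tau$ everywhere. If it omits $t$, use the identity everywhere. Each choice is a twist, so Lemma 5 applies. □

*Proof of Theorem 2.* Take three groups of $n$ unknowns, and two further unknowns $s,t$. Draw $N=20n$ equations over $\Gamma$ independently. Each states that four unknowns sum to zero. The first three are uniform choices from the three groups, and the fourth is a uniform choice from $\{s,t\}$. We claim that, for large $n$, some outcome has both of the following properties.

(i) Every assignment with $a_s\ne a_t$ fails at least $N/4$ equations.

(ii) Any set of at most $n/12000$ equations has incidence vectors, restricted to the three groups, that are linearly independent over $\mathbb F_2$.

For (i), consider a coordinate in which $a_s$ and $a_t$ differ. There are $2^{3n+1}$ possible assignments in this coordinate. For each, the number of failed equations is binomial with parameters $N$ and $1/2$. By Hoeffding's inequality, (i) fails with probability at most $2^{3n+1}e^{-N/8}=o(1)$.

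For (ii), suppose that $q$ of the vectors sum to zero. Then $q$ is even. For each group, the $q$ equations can be paired so that paired equations use the same unknown. There are at most $q^{q/2}$ pairings, and each has this property with probability $n^{-q/2}$. Summing over even $q$ with $2\le q\le n/12000$, property (ii) fails with probability at most

$$\sum_q\binom Nq\Big(\frac qn\Big)^{3q/2}\le\sum_q\big(20e\sqrt{q/n}\big)^q\le\sum_q2^{-q}\le\frac13.$$

This proves the claim.

Fix such an outcome. The left vertices are the equations. The right vertices are $s$, $t$ and the unknowns that occur. Let

$$\Sigma=\{y\in\Gamma^4:y_1+y_2+y_3+y_4=0\},$$

so that $|\Sigma|=64$. Link each equation to its $p$-th unknown by the relation $\{(y,y_p):y\in\Sigma\}$. There are $m=4N+2$ environments.

For a coupling, draw $y\in\Sigma$ uniformly. Give $y$ to all equations, $y_p$ to all unknowns of group $p$, and $y_4$ to both $s$ and $t$.

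A failed equation has at least one violated link. By (i), giving each link weight $4/N$ makes the system $16$-rigid.

Finally, let $|S|\le m/10^6\le n/12000$. By (ii), the equations incident to links of $S$ have a solution $g$ over $\mathbb F_2$ with $g_s=0$ and $g_t=1$. Translate each right vertex $v$ by $(g_v,g_v)$. Translate each of these equations by the four translations of its unknowns, which form an element of $\Sigma$. Use the identity for the other equations. This is a twist on $S$, and Lemma 5 completes the proof. □

*Proof of Theorem 3.* (a) Use the path of Theorem 1, with $m=2r+2$. Enlarge the signal component of each witness to the pair (identifier, value), and let the noise be uniform over these pairs. The proofs of Lemmas 2–5 are unchanged, with the relations and permutations applied to the value.

The witnesses have $r+2$ and $r+1$ identifiers, so $d=32+8(2r+3)=8m+40$. A twist now acts by $(v,x)\mapsto(v,\sigma_v(x))$, where fresh identifiers use the identity. This map does not depend on the environment and commutes with the noise. It is therefore a renaming that takes $\mathbf P^0_S$ to $\mathbf P^1_S$.

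(b) The renamings form a subgroup of the symmetric group on $d$ points. Every strict chain of subgroups of that group has at most $2d-3$ steps [2].

Let $T_i$ be the set of renamings that take $P_i$ to $Q_i$. Suppose $\bigcap_iT_i=\emptyset$, and relabel so that $T_1,\dots,T_h$ is a minimal family with empty intersection. For $0\le j<h$, the set $T_1\cap\dots\cap T_j$ is nonempty, so it is a coset of the stabilizer of $\langle P_1,\dots,P_j\rangle$. By minimality, these cosets strictly decrease, and hence so do the stabilizers. Thus $h-1\le2d-3$. This contradicts the hypothesis for $S=\{1,\dots,h\}$. □

*Proof of Proposition 1.* We use two published facts. They allow *fixed* root nodes, which index the distribution and are not random.

- By [10], a graph determines a family of *intrinsic* sets $\mathbf T$ of observed nodes and a polynomial map $\Phi$. This map is a bijection from a nonempty open set of parameters $q=(q_{\mathbf T})$ onto the strictly positive part of the nested Markov model. For a distribution generated by the graph, $q_{\mathbf T}$ is a list of conditional probabilities computed from $P(\mathbf t\mid do(\mathbf v\setminus\mathbf t))$. A fixed node enters the formula only as an argument of those $q_{\mathbf T}$ for which $\mathbf T$ contains one of its children.
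- By [8], the distributions generated by the graph lie in the nested Markov model and have the same Zariski closure as that model.

Consequently, a polynomial that vanishes on all generated distributions vanishes at $\Phi(q)$ for every real $q$.

Form $\mathcal D^+$ by giving each observed node a private fixed parent whose values are its identifiers. Let $f$ vanish on all tuples generated by $\langle\mathcal D,\mathcal I\rangle$. By continuity, it also vanishes when different identifiers carry equal kernels. So $f$ vanishes on the model of $\mathcal D^+$, read at the $m$ settings given by $\mathcal I$.

Let $q^i$ be the parameters of $P_i$ for $\mathcal D$. Suppose $\mathbf T\cap\mathbf K_{ij}=\emptyset$. A model generating $\langle P_i,P_j\rangle$ has the same $P(\mathbf t\mid do(\mathbf v\setminus\mathbf t))$ in both environments, so $q^i_{\mathbf T}=q^j_{\mathbf T}$. We may therefore define parameters $q$ for $\mathcal D^+$ by using $q^i_{\mathbf T}$ at the identifiers that $\mathbf T$ has in environment $i$, and arbitrary values elsewhere. At the $m$ settings, $\Phi(q)$ equals $\mathbf P$. Hence $f(\mathbf P)=0$. □

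## B Proofs of Section 4

*Proof of Lemma 1.* (a) An ancestor of $V$ in $\mathbf K_{ij}$ would give a directed path from $F_{ij}$ to $V$, contrary to c-faithfulness. So all ancestors of $V$ use the same functions and the same noise in both environments.

(b) For $V\in\{A,Y\}$, let $N(V)$ be the set of nodes with a directed path to $V$ that avoids $X$. It includes $V$ itself. If both $N(A)$ and $N(Y)$ contain an ancestor of $X$, there is a walk

$$A\leftarrow\cdots\leftarrow T\to\cdots\to X\leftarrow\cdots\leftarrow T'\to\cdots\to Y,$$

where $T=A$ and $T'=Y$ are allowed. The node $X$ occurs once and is the only collider. So $A$ and $Y$ are d-connected given $X$, contrary to c-faithfulness. Two cases remain.

Suppose $N(Y)$ contains no ancestor of $X$. Then every collider-free path between $X$ and $Y$ is directed from $X$ to $Y$. Such a path exists because $X$ and $Y$ are dependent. Thus $X$ is an unconfounded cause of $Y$.

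Suppose instead that $N(A)$ contains no ancestor of $X$. The value $A^{(j)}$ is a function of $X^{(j)}$ and the noise of $N(A)$. The pair $(X^{(i)},X^{(j)})$ is a function of the noise of the ancestors of $X$. These two collections of noise variables are independent, which gives the conditional independence. □

*Proof of Lemma 2.* **Choice of tags.** For any DAG with binary nodes, almost every choice of tables is faithful [15]. Apply this to the tag network in one environment, and to the tag network with a binary root $F_{ij}$. For each d-connection, it yields a nonzero polynomial in the table entries whose nonvanishing rules out the corresponding independence or invariance.

There are $O(m^2)$ such polynomials, each of bounded size and degree. Fix the table entries one at a time, keeping every polynomial nonzero in the remaining entries. Each polynomial excludes a bounded number of values at each step. So the entries can be found in polynomial time in $\{1/M,\dots,(M-1)/M\}$, with $M=O(m^2)$. The tag layer is then c-faithful to its own network.

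**Generation.** Both $\mathcal D_0$ and $\mathcal D_1$ generate the chain layer, starting from $X$ and $Y$ respectively. Both generate the tag layer, with $u_V$ stored in the latent parent of $V$. The $\varepsilon$-noise is private to each node, and no node will read the signal component of another. It remains to generate the signal layer without noise, using randomness independent of the other layers.

For (a) with $\theta=0$, store independent fair bits $z_1,\xi$ in $L_{AX}$. Store $y\sim\mathrm{Bernoulli}(1/4)$ in $L_Y$. Store independent $b\sim\mathrm{Bernoulli}(1/4)$ and $h\sim\mathrm{Bernoulli}(1/9)$ in $L_B$. Put $z_2=\max(y,b,h)$. Then

$$\Pr(z_2=0)=\tfrac9{16}\cdot\tfrac89=\tfrac12,$$

and each of $(z_2,y)$ and $(z_2,b)$ has the law of $(z_2,z_2\xi_2)$.

In environment $s$, let $\bar X=z_1\xi$ and $\bar Y=y$. In environment $t$, let $\bar A=(z_1+1)\xi$ and $\bar B=b$. In all other cases these four components are zero.

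Both witnesses see every latent node. Using a common seed stored in one of them, they draw the same assignment $a$ from the coupling, conditioned on $a_s=(z_1,z_2)$. A witness with identifier $v$ outputs $a_v$, and $C$ outputs $c_0$ for its two fresh identifiers. This reproduces the table. For $\theta=1$, exchange the roles of $(A,X,z_1)$ and $(B,Y,z_2)$.

For (b), the four bits of $(a_s,a_t)$ are independent and fair. Store them, in order, in the latent parents of $X,Y,A,B$ in $\mathcal D_1$. Each of these nodes computes its table entry from its stored bit and a private coin. The witnesses draw $a$ from the coupling conditioned on $(a_s,a_t)$ and answer as before.

In all these models, the tags make the kernels of different identifiers different. The chain and tag layers make every kernel depend on each of its parents, so the interventions are soft.

**Faithfulness.** The layers are independent and strictly positive, so each conditional distribution is a product over the layers. An independence or invariance of the tuple therefore holds in each layer.

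The connecting paths in the proof of (S1) and (S2) have counterparts in the tag network, with one exception: two path nodes, given a set that contains no witness and no node between them. In the chain layer, two such nodes have an odds ratio different from one. Conditioning on nodes outside their interval multiplies their joint law by a function of each node separately, which preserves that ratio. So they remain dependent, and the tuple is c-faithful. □

*Proof of Lemma 3.* Let $\theta=0$. The other case follows by exchanging the roles of $(A,X,z_1)$ and $(B,Y,z_2)$. Fix an explanation of $\mathbf Q$, and consider the event

$$E=\{\bar X^{(s)}=1,\ \bar A^{(t)}=1\}.$$

By (S2), a witness has the same marginal in any two environments where $\mathcal I$ gives it the same identifier. By Lemma 1(a), it takes the same value in both, whatever the targets of the explanation are. The signal components of the witnesses thus define a random assignment $a$, with $a_s=\bar Z^{(s)}$ and $a_t=\bar Z^{(t)}$.

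Each link is violated with probability at most $\delta$. Rigidity gives $\Pr(a_s\ne a_t)\le\lambda\delta$. Hence

$$\Pr(E)\le Q_s(\bar X=1,\bar Z_1=0)+Q_t(\bar A=1,\bar Z_1=1)+\Pr(a_s\ne a_t)\le(\lambda+2)\delta.\tag{1}$$

Suppose $X$ is not an unconfounded cause of $Y$. By (S1) and Lemma 1(b),

$$\begin{aligned}\Pr(E)&=\sum_x\Pr(\bar X^{(s)}=1\mid X^{(t)}=x)\,Q_t(\bar A=1,x)\\&\ge\tfrac14Q_s(\bar X=1)-\sum_x\left|\tfrac34Q_t(\bar A=1,x)-\tfrac14Q_t(\bar A=0,x)\right|.\end{aligned}$$

Here $x$ ranges over the full values of $X$ that have positive probability under $Q_t$.

In environment $t$ of $\mathbf P^{0,0}$, the bit $\bar A$ has mean $1/4$ and is independent of $X$. So each term of the last sum vanishes for that tuple. For $\mathbf Q$, the sum is therefore at most $\frac34\cdot2\delta$. Also $Q_s(\bar X=1)\ge\frac14-\delta$. It follows that

$$\Pr(E)\ge\tfrac1{16}-\tfrac74\delta.\tag{2}$$

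Inequalities (1) and (2) give $\frac1{16}\le(\lambda+\frac{15}4)\delta<\frac1{16}$, a contradiction. □

*Proof of Lemma 4.* Write $\mathbf P^\theta$ for $\mathbf P^{\theta,\varepsilon}$, and let $\mathbf K_{ij}$ refer to $\mathcal I$. By Lemma 2, both tuples have exactly the independences and invariances given by (S1) and (S2).

In environment $i\in S$, apply to the signal component of each witness the permutation of its identifier. Use the identity for fresh identifiers and for all other components. Call this map $\pi_i$. It commutes with the noise, and the signal table shows that it takes $P^0_i$ to $P^1_i$. On a variable outside $\mathbf K_{ij}$, the maps $\pi_i$ and $\pi_j$ agree.

The witnesses are sinks in $\mathcal D_0$, so the permutations can be absorbed into their kernels. Thus $\langle\mathcal D_0,\mathcal I_S\rangle$ explains $\mathbf P^1_S$. The inverse permutations show that $\langle\mathcal D_1,\mathcal I_S\rangle$ explains $\mathbf P^0_S$.

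Now let $\langle\mathcal D,\mathcal J\rangle$ be any explanation of $\mathbf P^0_S$, and take an observed $V\notin\mathbf K_{ij}$. Its marginals in environments $i$ and $j$ agree. By Lemma 1(a), every ancestor of $V$ in $\mathcal D$ has the same kernel in both environments, and hence the same marginal. By (S2),

$$\text{no observed ancestor of }V\text{ in }\mathcal D\text{ lies in }\mathbf K_{ij}.\tag{3}$$

Define new kernels on $\mathcal D$ as follows. In environment $i$, an observed node applies $\pi_i^{-1}$ to its observed parents, runs its old kernel, and applies $\pi_i$ to the result. These kernels generate $\mathbf P^1_S$. Let $\mathcal J'$ record which of them are equal. By (3), a variable outside $\mathbf K_{ij}$ has the same new kernel in environments $i$ and $j$.

Each independence of $\mathbf P^1_S$ also holds in $\mathbf P^0_S$, so it is a d-separation in $\mathcal D$. Each invariance between $P^1_i$ and $P^1_j$ involves only variables outside $\mathbf K_{ij}$. By (3), none of these is a descendant of $F_{ij}$ under $\mathcal J'$, so the required separation holds. Thus $\langle\mathcal D,\mathcal J'\rangle$ explains $\mathbf P^1_S$. The argument is symmetric, so the profiles coincide. □

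*Proof of Theorem 4.* We reduce from monotone not-all-equal 3-SAT, which is NP-complete [19]. An instance is a list of triples of Boolean variables, and a solution makes no triple constant.

Build an undirected graph $H$ with vertices $s,t$ and a vertex $x$ for each variable. For each occurrence of $x$, add a path $x-p-o-q$ with three new vertices. Join the three $q$-vertices of each triple in a triangle. Join $s$ to every other vertex except $t$. Join $t$ to all vertices of types $x,p,o$.

The graph always has a proper 4-colouring in which $s$ and $t$ agree. Use the other three colours on each triangle. Give each $o$ one of these three colours that differs from its $q$, and give each $x$ any of the three. At least one colour remains for each $p$.

Now consider colourings in which $s$ and $t$ differ. The vertices $x,p,o$ have only two available colours, so each $o$ has the colour of its variable. Each triangle must use all three colours other than that of $s$. This is possible exactly when its three $o$-neighbours are not all alike. So such a colouring exists iff the instance has a solution.

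Form a link system with $\Sigma=\Gamma$ as the set of colours. Its right vertices are the vertices of $H$, and its left vertices are the edges of $H$. Link each edge to one endpoint by equality and to the other by inequality. Assignments that violate no link correspond to proper colourings. Applying a uniformly random permutation of the colours to such an assignment gives a coupling.

Let $\lambda$ be the number of links, put $\varepsilon=1/(200(\lambda+4))$, and output $\mathbf P^{0,\varepsilon}$. This tuple is computable in polynomial time. It has an explanation by Lemma 2(a), so the promise holds.

If the instance has no solution, the system is $\lambda$-rigid with unit weights. Since $6\varepsilon\le\delta$, Lemma 3 shows that $X$ is an ancestor of $Y$ in every explanation.

If the instance has a solution, mix the symmetrized colouring with $a_s=a_t$ and one with $a_s\ne a_t$, with weights $1/4$ and $3/4$. The result is a coupling in which $(a_s,a_t)$ is uniform on $\Gamma^2$. By Lemma 2(b), $\langle\mathcal D_1,\mathcal I\rangle$ is an explanation, and in it $X$ is not an ancestor of $Y$. □

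## C Connections with Previous Work

### C.1 Inequality Constraints

Pearl [16] and Finkelstein et al. [11] derive inequalities for graphs with latent variables. Evans [9] characterizes when inequalities are absent, and Ansanelli et al. [1] use them to separate graphs with the same independences. These works concern a single observed distribution. We know of no earlier lower bound on the number of interventional distributions that must be tested jointly to orient an edge.

The common probability space in Section 4 is the twin-network device [3]. Lemma 1(b) adapts the collider argument behind Cooper's local discovery rule [6]. Using strong correlation with another variable to locate a source of randomness follows Fritz [12]. Proposition 1 is a short consequence of [8, 10].

### C.2 Local and Global Consistency

That locally consistent marginals need not have a joint distribution is classical [21], and the path in Theorem 1 is modelled on chained Bell inequalities [4]. In the Bell setting, a violation leaves no faithful classical explanation [22]. Here both tuples have c-faithful explanations, and the gap between local and global consistency decides between opposite causal directions.

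Twisting one end of a construction to obtain locally identical objects is the idea of Cai, Fürer and Immerman [5]. Properties (i) and (ii) of random linear equations are standard in lower bounds for constraint satisfaction [20].

### C.3 Computational Hardness

Pitowsky [18] proved that membership in correlation polytopes is NP-complete. That question asks whether a joint distribution exists, whereas Theorem 4 promises a c-faithful model and asks about a direction. The triangle gadget in our reduction is the textbook one for graph colouring.

Complete orientation under background knowledge with latent variables was recently shown to be NP-hard [25]. There the graph grows with the input. In Theorem 4 the variables and their domains are fixed, there is no background knowledge, and only the number of distributions grows.
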